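# One EM Step Suffices: Global Convergence, Random Subsets, and a Linear-Rate Criterion for ADMM-EM in Convex-Regularized PET Reconstruction

Claude

*Autonomous unpublished manuscript*

Regularized positron emission tomography (PET) images are often computed by the alternating direction method of multipliers (ADMM), with the image subproblem replaced by a few expectation-maximization (EM) steps. Standard convergence theory does not cover this shortcut. We prove that with one EM step per iteration the images converge to a minimizer, for every convex regularizer and every ADMM penalty parameter. We assume only that a Karush-Kuhn-Tucker (KKT) point exists and that each pixel is seen by a bin with a positive count. Convergence holds almost surely when each iteration processes one random subset of the data, and averaged images have expected objective error $O(1/n)$ for Lipschitz regularizers. With full data and an $L_1$-norm regularizer, convergence is linear if and only if some KKT point is strictly complementary. The results extend to weighted least squares with a suitable surrogate. The full-data method also converges with a firmly nonexpansive denoiser, provided a strictly complementary equilibrium exists. Finally, for every $m\ge2$ we construct a problem on which image-domain ADMM with $m$ EM steps cycles.

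## 1. Introduction

In PET, an activity image $X\in\mathbb R^N_+$ is estimated from counts $Y\in\mathbb R^M_+$ with mean $PX+S$. The system matrix $P$ and the background $S$ are nonnegative. Because the problem is ill-posed, one usually solves

$$\min_{X\ge0}\ \Phi(X)=F(X)+g(RX).\tag{1}$$

Here $F$ is the negative Poisson log-likelihood or a weighted least squares (WLS) error, $R$ is a real matrix, and $g$ is a closed proper convex function. Anisotropic total variation and wavelet penalties correspond to $g=\beta\|\cdot\|_1$. One may also take $R=I$ and put the whole regularizer into $g$, which we call image-domain splitting.

ADMM [1] introduces $V=RX$, a scaled multiplier $\mu$, and a parameter $\rho>0$. Let $\mathcal D=\operatorname{prox}_{g/\rho}$.

*Algorithm 1* (exact ADMM).

1. $V^{t+1}=\mathcal D(RX^t+\mu^t)$;
2. $X^{t+1}\in\arg\min_{X\ge0}F(X)+(\rho/2)\|RX-V^{t+1}+\mu^t\|^2$;
3. $\mu^{t+1}=\mu^t+RX^{t+1}-V^{t+1}$.

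Step 2 is itself a reconstruction problem. In practice it is replaced by a few warm-started steps of the EM algorithm [2] or an ordered-subsets variant; see [3–6]. Teng, Sun, Guo, and Kang [7] reduced the inner loop to one EM-type step for the $L_1$-regularized WLS problem. They obtained comparable images at much lower cost and left the convergence of the one-step method open.

The usual theories of inexact ADMM do not settle such questions. They require summable errors [8], a fixed quadratic majorant [9], linear inner iterations [10], or a fixed Bregman distance [11]. The curvature of the EM surrogate depends on the iterate and is unbounded near zero pixels. The same obstacle arises for EM-preconditioned primal-dual methods, which are analyzed in [12] with a fixed preconditioner. Convergent alternatives, including methods with random subsets [13], dualize the likelihood and so give up the EM step.

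The closest results concern EM without a multiplier. Csiszár and Tusnády [14] proved convergence through a Kullback-Leibler inequality, and Eggermont [15] treated related multiplicative methods. Modrzyk, Bretin, and Maxim [16] obtained an $O(1/n)$ rate when every M-step contains the whole regularizer and is solved exactly. A convergent plug-and-play method with gradient-step denoisers is given in [17].

In this paper, we show that one EM step is a dissipative system in the sense of Willems [18], whatever force acts on the M-step. Its stored energy can therefore be added to the usual ADMM energy. This gives global convergence, also with random subsets (Theorem 4), convergence with denoisers under strict complementarity (Theorem 5), and an exact criterion for a linear rate with $L_1$ regularizers (Theorem 6). Theorem 7 shows that global convergence fails for every larger fixed number of inner steps. To our knowledge these results are new.

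For Poisson data we analyze the ordinary EM step. For WLS data we use a surrogate of the same form. It differs from update (22) of [7], about which we make no claim.

## 2. Methodology

Products, quotients, and logarithms of vectors are componentwise. We write $\operatorname{kl}(a,b)=a\log(a/b)-a+b$, with $\operatorname{kl}(0,b)=b$, and $\operatorname{KL}$ for its sum over components. Let $F(X)=\sum_i\ell_i((PX)_i)$.

*Definition 2* (EM data term). A function $\ell$ on $(0,\infty)$ is an EM data term if $\ell'(z)=c-\lambda(z)$ for a constant $c$, where either $\lambda\equiv0$, or $\lambda$ is positive and nonincreasing and $z\lambda(z)$ is nondecreasing.

Such an $\ell$ is convex, and $\lambda$ is locally Lipschitz on $(0,\infty)$. Their values at zero are defined as limits and may be infinite.

**Standing assumptions.** Every $\ell_i$ is an EM data term. No row of $P$ vanishes. Every column of $P$ has a positive entry in a row with $\lambda_i\not\equiv0$.

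**2.1. Surrogate for the Data Term.** Put

$$s=P^Tc,\qquad w(X)=P^T\lambda(PX),\qquad e(X)=X\,w(X).$$

Then $\nabla F=s-w$. At $X^t>0$ we replace $F$ by

$$\langle s,X\rangle-\langle e(X^t),\log X\rangle.\tag{2}$$

For Poisson data, $c_i=1$ and $\lambda_i(z)=Y_i/(z+S_i)$. Then (2) is the EM surrogate, and the column assumption reads $P^TY>0$.

For WLS data with variances $\sigma_i$, choose $\bar z_i>0$ and put

$$c_i=\frac{2(2\bar z_i+S_i-Y_i)}{\sigma_i},\qquad\lambda_i(z)=\frac{2\max(2\bar z_i-z,\ \bar z_i)}{\sigma_i}.$$

This gives $\ell_i(z)=(z+S_i-Y_i)^2/\sigma_i$ on $[0,\bar z_i]$, continued affinely. If a minimizer $X^*$ of the regularized WLS problem satisfies $PX^*<\bar z$, the continuation does not change the set of minimizers. Indeed, the two convex objectives agree wherever $PX<\bar z$, and their data terms are strictly convex in $PX$ there. When $g\ge0=g(0)$, comparison with $X=0$ shows that any $\bar z_i>|Y_i-S_i|+\sqrt{\sigma_i\Phi(0)}$ will do.

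**2.2. Surrogate for the Coupling Term.** Fix a positive diagonal matrix $\Lambda$ with $G=\Lambda-R^TR\succeq0$. If $R$ has no zero column, one can use the De Pierro-type choice $\Lambda=\operatorname{diag}(|R|^T|R|\mathbf 1)$ [19]. Adding $(\rho/2)\|X-X^t\|_G^2$ makes the quadratic term in Step 2 separable. For $R=\Lambda=I$, nothing is added.

**2.3. Update Rule.** Write $e>0$ for the coefficient of the logarithm in (2). The sum of the two surrogates has the positive minimizer

$$X_j^{t+1}=\frac{2e_j}{q_j+\sqrt{q_j^2+4\rho\Lambda_{jj}e_j}},\qquad q=s+\rho R^T(RX^t-V^{t+1}+\mu^t)-\rho\Lambda X^t.\tag{3}$$

No truncation or line search is needed.

**2.4. One-Step ADMM-EM and Subset Version.** Partition the bins into $B\ge1$ subsets, and split $w=\sum_bw_b$ and $e=\sum_be_b$ accordingly. As in incremental EM [20], we store the latest contribution of each subset.

*Algorithm 3* (one-step ADMM-EM). Given $X^0>0$ and $\mu^0$, put $e_b^0=e_b(X^0)$. For $t=0,1,\dots$:

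1. $V^{t+1}=\mathcal D(RX^t+\mu^t)$;
2. draw $b$ uniformly and independently of the past, set $e_b^{t+1}=e_b(X^t)$, and keep the other stored vectors;
3. compute $X^{t+1}$ by (3) with $e=\sum_be_b^{t+1}$;
4. $\mu^{t+1}=\mu^t+RX^{t+1}-V^{t+1}$.

An iteration costs one forward and one back projection of one subset. For $B=1$, the method is deterministic and is ADMM with one EM step.

Throughout, we write

$$\xi^{t+1}=RX^t+\mu^t-V^{t+1}.$$

When $\mathcal D$ is the proximal map, Step 1 is equivalent to $\rho\xi^{t+1}\in\partial g(V^{t+1})$.

## 3. Convergence

We call $(X^*,\mu^*)$ an *equilibrium* if $X^*\ge0$, $w^*=w(X^*)$ is finite, and

$$\mathcal D(RX^*+\mu^*)=RX^*,\qquad\nu^*:=s-w^*+\rho R^T\mu^*\ge0,\qquad\nu^*X^*=0.\tag{4}$$

It is *strictly complementary* if $X^*+\nu^*>0$. For a proximal map, (4) is the KKT system of (1). If $g$ is finite, every minimizer belongs to an equilibrium. In that case $w^*$ is finite because otherwise $\Phi$ would have slope $-\infty$ in the direction $\mathbf 1$.

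The following three theorems are proved in the appendix. They hold for every $\rho>0$ and every start $X^0>0$, $\mu^0$. None assumes a unique solution.

**Theorem 4.** *Suppose that (1) has a KKT point $(X^*,\mu^*)$, and let $B\ge1$.*

*(a) Almost surely, $X^t$ converges to a minimizer of (1). The support of the limit is the union of the supports of all minimizers.*

*(b) If $g$ is $L_g$-Lipschitz and $\mu^0=0$, then $\hat X^n=n^{-1}\sum_{t=1}^nX^t$ satisfies*

$$\mathbb E\,\Phi(\hat X^n)-\Phi(X^*)\le\frac1n\Big[B\sum_jw_j^*\operatorname{kl}(X_j^*,X_j^0)+\frac\rho2\|X^0-X^*\|_\Lambda^2+\frac{L_g^2}{2\rho}\Big].$$

The bound contains no Lipschitz constant of $\nabla F$, and the background may vanish.

A map $\mathcal D$ is *firmly nonexpansive* if $\|\mathcal Dx-\mathcal Dy\|^2\le\langle\mathcal Dx-\mathcal Dy,x-y\rangle$ for all $x,y$. Such a denoiser need not come from any regularizer.

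**Theorem 5.** *Let $B=1$ and let $\mathcal D$ be firmly nonexpansive. If a strictly complementary equilibrium exists, then $(X^t,\mu^t)$ converges to an equilibrium.*

**Theorem 6.** *Let $B=1$ and $g(V)=\beta\|WV\|_1$ for some matrix $W$ and $\beta\ge0$. Suppose that (1) has a minimizer $X^*$ and that each nonzero $\lambda_i$ is continuously differentiable with $\lambda_i'<0$ near $(PX^*)_i$. Then $X^t$ converges R-linearly if and only if a strictly complementary equilibrium exists.*

Here R-linear means that the distance to the limit is $O(\theta^t)$ for some $\theta<1$. The condition on $\lambda_i$ always holds for Poisson data. It holds for WLS data when $PX^*<\bar z$.

## 4. Several Inner Steps

Take $R=\Lambda=I$ and $B=1$. The *$m$-step method* applies the EM update $m$ times with $V^{t+1}$ and $\mu^t$ fixed, recomputing $e$ each time.

**Theorem 7.** *For every $m\ge2$ and $\rho>0$, there is a Poisson problem with $S=0$, positive real data $Y$, and $g(V)=\beta\|WV\|_1$, together with a start $X^0>0$, $\mu^0$, on which the images of the $m$-step method are periodic, not constant, and not all minimizers.*

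This problem has a minimizer, so the one-step method converges on it. The idea of the proof is that $m$ inner steps induce a metric that is not a Hessian, so a slow loop can gain energy. The special role of Hessian metrics is known for gradient flows [21]. By rescaling the image, we may assume $\rho=1$.

**4.1. Driven Blocks.** A *block* is a problem with one bin, $P=p^T>0$, and $Y=1$. We first prescribe the sequence $V^t$ and run only the updates of $X$ and $\mu$. An inner step $X\mapsto X'$ solves

$$p-\frac{pX}{\langle p,X\rangle X'}+X'=V-\mu.\tag{5}$$

If $v>0$ and $\langle p,v\rangle=1$, the state $(v,0)$ is at rest under the input $V=v$. Put

$$D=\operatorname{diag}(p/v),\qquad H=pp^T,\qquad T=(D+I)^{-1}(D-H),\qquad A=(H+I)(I-T^m)^{-1}.$$

The Cauchy-Schwarz inequality gives $H\preceq D$, so the eigenvalues of $T$ lie in $[0,1)$. Since $I-T=(D+I)^{-1}(H+I)$, the matrix $T$ is self-adjoint for the inner product defined by $H+I$. Hence $A$ is symmetric and $A_0=A-H-I\succeq0$.

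The linearization of (5) is $(D+I)\delta X'=(D-H)\delta X+\delta V-\delta\mu$. Iterating it $m$ times gives the linearized outer step

$$A\,\delta X^+=A_0\,\delta X+\delta V-\delta\mu,\qquad\delta\mu^+=\delta\mu+\delta X^+-\delta V.\tag{6}$$

For $\delta V=0$, this recursion has spectral radius below one. Indeed, suppose $(x,y)$ is an eigenvector with eigenvalue $z$, $|z|\ge1$, and put $a=1-1/z$. Then $x=ay$ and $(a^2A_0+aH+I)y=0$. Either $a=0$, or $\operatorname{Re}a>0$ and $aA_0+H+a^{-1}I$ has positive definite Hermitian part. Both cases give $x=y=0$.

Thus, in a suitable norm and for inputs near a fixed $\bar v$, the outer step is a uniform contraction of a small ball into itself. Every $n$-periodic input near $\bar v$ therefore has an $n$-periodic response. Any periodic sequence in the ball that satisfies the recursion up to an error $\varepsilon$ is within $O(\varepsilon)$ of this response, uniformly in $n$.

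We use inputs $V^t=v(\omega t)$, where

$$v(\phi)=\bar v+\operatorname{Re}(h\,\mathrm e^{\mathrm i\phi}),\qquad\omega=2\pi/n,$$

and $h$ is a complex vector. To the response we attach the number

$$\Pi=\sum_{t=1}^n(h^T\xi^t)\,\mathrm e^{\mathrm i\omega t}.$$

**4.2. A Block That Gains Energy.** Take three pixels and $p^Th=0$. Then $v(\phi)$ is an ellipse in the triangle $\{v>0:\langle p,v\rangle=1\}$, and $Hv'=0$.

By (6), the sequence $X^t=V^t$, $\mu^t=-\omega A_0(V^t)v'(\omega t)$ satisfies the recursion up to $O(\omega^2)$. The periodic response therefore has $\xi^t=-\omega A(V^t)v'(\omega t)+O(\omega^2)$. As $n\to\infty$, $\Pi$ converges to a number with real part

$$-\oint\langle v-\bar v,\ A(v)\,dv\rangle.\tag{7}$$

We claim that, for suitable $p$ and $\bar v$, (7) is positive on arbitrarily small ellipses. Reversing the orientation changes its sign, so it suffices to make it nonzero.

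Put $u=pv$ and use $(u_1,u_3)$ as coordinates on the triangle. The coordinate vectors are

$$f_1=(1,-1,0)/p,\qquad f_3=(0,-1,1)/p.$$

For $k,l\in\{1,3\}$, let $A_{kl}=\langle f_k,Af_l\rangle$ and $\kappa_k=\partial_1A_{k3}-\partial_3A_{k1}$. By Green's formula and the symmetry of $A$, (7) equals

$$\pm\iint\sum_k(u_k-\bar u_k)\,\kappa_k\,du_1\,du_3.$$

Suppose this vanishes for all sufficiently small ellipses about every center. Taylor expansion then gives $\partial_l\kappa_k+\partial_k\kappa_l\equiv0$, and hence

$$\partial_3^2\kappa_1=-\partial_1\partial_3\kappa_3\equiv0.\tag{8}$$

To contradict (8), write

$$\frac1{1-z^m}=\frac1{m(1-z)}+\psi(z).$$

The rational function $\psi$ has poles exactly at the $m$th roots of unity other than 1. We obtain $A=(D+I)/m+(H+I)\psi(T)$. The first term is a Hessian in $v$ and contributes nothing to $\kappa_1$.

Choose $p=(r,r^2,1/r)$ and let $r\to\infty$. In the variables $u$, the matrix $T$ becomes

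$$\operatorname{diag}\Big(\frac1{1+u_j/p_j^2}\Big)(I-u\mathbf 1^T)\ \longrightarrow\ T_0=\operatorname{diag}(1,1,0)(I-u\mathbf 1^T),$$

locally uniformly with all derivatives. The vectors $u$, $(u_1,u_2,0)$, and $(1,-1,0)$ are eigenvectors of $T_0$ with eigenvalues $0$, $u_3$, and $1$. Expanding in them gives

$$[\psi(T_0)(1,-1,0)^T]_1=\psi(1),\qquad[\psi(T_0)(0,-1,1)^T]_1=u_1\chi(u_3),$$

where

$$\chi(z)=\frac{\psi(0)}z+\frac{\psi(1)}{1-z}-\frac{\psi(z)}{z(1-z)}.$$

Since $Hf_1=0$ and $p_1/p_2\to0$, it follows that $p_1^2\kappa_1\to\chi(u_3)$ with all derivatives. For $m\ge2$, the rational function $\chi$ has a pole, so $\chi''\not\equiv0$ on $(0,1)$. This contradicts (8) for large $r$ and proves the claim.

Fix such a block and ellipse. Then fix $n\ge3$ so large that the corresponding number $\Pi_1$ is nonzero and $|\arg\Pi_1|<\pi/2-\pi/n$.

**4.3. Closing the Loop.** Next take a one-pixel block, for which $T=0$ and $H=p^2$. Drive it with $h=\varepsilon>0$. With $a=1-\mathrm e^{-\mathrm i\omega}$, (6) gives

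$$-\overline\Pi=\frac{n\varepsilon^2}2\,\frac{H+a}{1+Ha}+O(\varepsilon^3).$$

The argument of the fraction tends to $\pi/2-\pi/n$ as $H\to0$, and to $-(\pi/2-\pi/n)$ as $H\to\infty$. We can therefore choose two one-pixel blocks such that $\Pi_1$ is a positive combination of $-\Pi_2$ and $-\Pi_3$.

Multiplying $X,V,\mu,P$ by $\alpha>0$ and $Y$ by $\alpha^2$ preserves the recursion and multiplies $\Pi$ by $\alpha^2$. After such scalings,

$$\Pi_1+\Pi_2+\Pi_3=0.$$

Form the direct sum of all $n$ time shifts of the three blocks. Its input is $\bar V+\operatorname{Re}(\mathbf h\,\mathrm e^{\mathrm i\omega t})$, and

$$\mathbf h^T\xi^t=\mathrm e^{-\mathrm i\omega t}(\Pi_1+\Pi_2+\Pi_3)=0.$$

Moreover, $\bar V^T\xi^t$ equals a constant $\gamma$. Append one pixel at rest, with its own bin and with

$$P=1,\qquad X=V=1+|\gamma|,\qquad Y=X-\gamma,\qquad\mu=\xi=-\gamma/X.$$

Now every $\xi^t$ is orthogonal to $\mathcal L=\operatorname{span}(\bar V,\operatorname{Re}\mathbf h,\operatorname{Im}\mathbf h)$, and every $V^t$ lies in $\mathcal L$.

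Let $W$ be the orthogonal projector onto $\mathcal L^\perp$, and take $\beta\ge\max_t\|\xi^t\|_\infty$. Then $WV^t=0$ and $\xi^t=W^T\xi^t\in\partial g(V^t)$. The prescribed input is therefore exactly what the $V$-update produces, and we have a periodic orbit of the $m$-step method.

In an oscillating one-pixel block, $\mu^t=-F'(X^t)$. If $X^t$ were constant there, $\mu^t$ and $V^t$ would be constant too, which is false. All minimizers agree at this pixel by strict convexity. This proves Theorem 7. $\square$

## 5. Conclusion

One EM step per ADMM iteration gives a convergent method for convex-regularized PET reconstruction, with no restriction on $\rho$ and with random subsets allowed. For image-domain splitting, it is the only fixed number of inner steps with this guarantee. With full data and an $L_1$ regularizer, whether the rate is linear depends on the problem alone, and not on $\rho$ or the start.

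The results do not cover cyclic subset orders, nonconvex network priors, or general denoisers without strict complementarity. The cycles of Section 4 are worst-case constructions, and we have not studied whether they occur for scanner geometries.

## Appendix

Fix a reference image $U\ge0$ with $w(U)$ finite, and a reference multiplier $\eta$. Define

$$D_F(X,U)=F(X)-F(U)-\langle s-w(U),X-U\rangle,$$

$$\Psi(X)=\sum_jw_j(U)\operatorname{kl}(U_j,X_j),\qquad\Theta(X)=\Psi(X)-\sum_b\operatorname{KL}(e_b(U),e_b(X)).$$

If $D_F(X,U)=0$, each $\ell_i$ is affine between $(PU)_i$ and $(PX)_i$. Hence

$$D_F(X,U)=0\ \Longrightarrow\ w_b(X)=w_b(U)\ \text{ for all }b.\tag{A.1}$$

We begin with two lemmas. For Poisson data, the left inequality of the first is essentially that of [14]. Solution-dependent weights like those in $\Psi$ also occur in [16].

**Lemma A.1.** *For $X>0$,*

$$0\le D_F(X,U)\le\Theta(X)\le\langle w(U)-w(X),X-U\rangle.$$

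*Proof.* Put $z=PX$, $z^*=PU$, $\lambda_i=\lambda_i(z_i)$, and $\lambda_i^*=\lambda_i(z_i^*)$. Rows with $\lambda_i\equiv0$ contribute nothing. The log-sum inequality gives

$$\sum_b\operatorname{KL}(e_b(U),e_b(X))\le\sum_{i,j}P_{ij}\operatorname{kl}(\lambda_i^*U_j,\lambda_iX_j)=\Psi(X)+\sum_i\Big[\lambda_i^*z_i^*\log\frac{\lambda_i^*}{\lambda_i}+(\lambda_i-\lambda_i^*)z_i\Big].$$

Add the $i$th term of $D_F$ to the $i$th bracket. The resulting function of $z_i$ vanishes at $z_i^*$, and its derivative is almost everywhere

$$(\lambda_i'/\lambda_i)(z_i\lambda_i-z_i^*\lambda_i^*).$$

By Definition 2, this derivative is nonnegative below $z_i^*$ and nonpositive above. The function is therefore nonpositive, which gives $D_F\le\Theta$.

For the upper bound, expand

$$\Theta(X)=\sum_{b,j}\Big[U_jw_{bj}(U)\log\frac{w_{bj}(X)}{w_{bj}(U)}+X_j\big(w_{bj}(U)-w_{bj}(X)\big)\Big]$$

and use $\log x\le x-1$. Terms with $w_{bj}\equiv0$ are omitted here and below. $\square$

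Let $K_t=\sum_b\operatorname{KL}(e_b(U),e_b^t)$. We define the energy

$$\mathcal E_t(U,\eta)=\Psi(X^t)+(B-1)K_t+\frac\rho2\|X^t-U\|_\Lambda^2+\frac\rho2\|\mu^t-\eta\|^2$$

and the nonnegative residual

$$r_t=\sum_{b,j}U_j\operatorname{kl}\Big(w_{bj}(U),\frac{e_{bj}^{t+1}}{X_j^{t+1}}\Big)+\frac\rho2\|X^{t+1}-X^t\|_G^2+\frac\rho2\|RX^t-V^{t+1}\|^2.$$

Let $\mathbb E_t$ denote expectation over the draw in iteration $t$. Put $\zeta_t=B(K_{t+1}-\mathbb E_tK_{t+1})$. This variable has conditional mean zero, does not depend on $\eta$, and vanishes when $B=1$.

**Lemma A.2.** *With $\nu=s-w(U)+\rho R^T\eta$,*

$$\mathcal E_t-\mathcal E_{t+1}+\zeta_t=\Theta(X^t)+r_t+\langle\nu,X^{t+1}-U\rangle+\rho\langle\xi^{t+1}-\eta,V^{t+1}-RU\rangle.\tag{A.2}$$

*Proof.* Write $X^+=X^{t+1}$, $\delta=X^+-X^t$, $\delta_\mu=\mu^{t+1}-\mu^t$, and $e=\sum_be_b^{t+1}$. Rule (3) is equivalent to

$$e/X^+=s+\rho R^T\mu^{t+1}+\rho G\delta.\tag{A.3}$$

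Taking the inner product with $X^+-U$ gives

$$\langle w(U)-e/X^+,X^+-U\rangle+\langle\nu,X^+-U\rangle+\rho\langle R^T(\mu^{t+1}-\eta)+G\delta,X^+-U\rangle=0.\tag{A.4}$$

For scalars $w,a,x>0$ and $u\ge0$, direct expansion shows that

$$(w-a/x)(x-u)=w\operatorname{kl}(u,x)-\operatorname{kl}(wu,a)+u\operatorname{kl}(w,a/x).$$

This identity requires no optimality of $x$, which is why the multiplier causes no difficulty. Summing it over subsets and pixels, the first term of (A.4) equals $\Psi(X^+)-K_{t+1}$ plus the first sum in $r_t$.

Next, $\xi^{t+1}=\mu^{t+1}-R\delta$ and $V^{t+1}=RX^+-\delta_\mu$. The last inner product in (A.4) therefore equals

$$\langle\xi^{t+1}-\eta,V^{t+1}-RU\rangle+\langle\Lambda\delta,X^+-U\rangle+\langle\delta_\mu,\mu^{t+1}-\eta\rangle-\langle R\delta,\delta_\mu\rangle.$$

Let $Q_t=\frac12\|X^t-U\|_\Lambda^2+\frac12\|\mu^t-\eta\|^2$. The last three terms sum to

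$$Q_{t+1}-Q_t+\tfrac12\|\delta\|_G^2+\tfrac12\|\delta_\mu-R\delta\|^2,$$

and $\delta_\mu-R\delta=RX^t-V^{t+1}$. Thus the last three terms of (A.2) sum to $BK_{t+1}+\rho Q_t-\mathcal E_{t+1}$.

Finally, Step 2 of Algorithm 3 gives

$$B\,\mathbb E_tK_{t+1}=(B-1)K_t+\Psi(X^t)-\Theta(X^t).$$

Hence $BK_{t+1}+\rho Q_t=\mathcal E_t-\Theta(X^t)+\zeta_t$, which proves (A.2). $\square$

If $\mathcal D$ is firmly nonexpansive and $\mathcal D(RU+\eta)=RU$, the last term of (A.2) is nonnegative. At an equilibrium, all four terms on the right are nonnegative.

**Proof of Theorem 4.** (a) Put $D_g(V)=g(V)-g(RX^*)-\rho\langle\mu^*,V-RX^*\rangle$. For $X\ge0$,

$$\Phi(X)-\Phi(X^*)=D_F(X,X^*)+\langle\nu^*,X\rangle+D_g(RX).\tag{A.5}$$

All three terms are nonnegative and lower semicontinuous. By (A.1), every minimizer forms an equilibrium with $\mu^*$ and has the same vectors $w_b^*$. The set of minimizers is convex, so we may choose $X^*$ with support $J$ equal to the union of their supports.

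Fix finitely many minimizers, including $X^*$, whose affine hull contains all minimizers. For each of them, (A.2) shows that $\mathcal E_t(U,\mu^*)$ is a nonnegative supermartingale and that the sum over $t$ of the right side has finite expectation. Almost surely, these energies converge and the right sides are summable. Fix such a sample path.

The sequence $(X^t,\mu^t)$ is bounded, and the term $\Psi$ keeps $X_j^t$ away from zero for $j\in J$. Convexity gives

$$D_g(V^{t+1})\le\rho\langle\xi^{t+1}-\mu^*,V^{t+1}-RX^*\rangle.$$

Consequently $D_F(X^t,X^*)$, $\langle\nu^*,X^t\rangle$, $D_g(V^{t+1})$, and $RX^t-V^{t+1}$ all tend to zero. By (A.5), every accumulation point of $X^t$ is a minimizer, and its support is $J$. Also, $r_t\to0$ gives $e_{bj}^t/X_j^t\to w_{bj}^*$ for $j\in J$.

For two of the fixed minimizers $U,U'$, the difference $\mathcal E_t(U',\mu^*)-\mathcal E_t(U,\mu^*)$ is a constant plus

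$$\sum_{j\in J}(U_j-U_j')\Big[w_j^*\log X_j^t+(B-1)\sum_bw_{bj}^*\log e_{bj}^t+\rho\Lambda_{jj}X_j^t\Big].$$

Put $\varphi_j(x)=Bw_j^*\log x+\rho\Lambda_{jj}x$. It follows that $\sum_{j\in J}(U_j-U_j')\varphi_j(X_j^t)$ converges. By linearity, this holds for any two minimizers. Taking $U$ and $U'$ to be accumulation points gives

$$\sum_{j\in J}(U_j-U_j')\big(\varphi_j(U_j)-\varphi_j(U_j')\big)=0.$$

Each $\varphi_j$ is strictly increasing, so $U=U'$.

(b) Sum (A.2) over $0\le t<n$, with $U=X^*$ and arbitrary $\eta$. Use $\mathcal E_n\ge\Psi(X^n)\ge\Theta(X^n)$, Lemma A.1, and $\rho\xi^t\in\partial g(V^t)$. On every sample path and for every $\eta$, we obtain

$$\sum_{t=1}^n\big[F(X^t)+g(V^t)+\rho\langle\eta,RX^t-V^t\rangle-\Phi(X^*)\big]\le\mathcal E_0(X^*,\eta)+\sum_{t<n}\zeta_t.$$

Choose $\rho\eta\in\partial g(R\hat X^n)$, so that $\|\eta\|\le L_g/\rho$. By convexity, the left side is at least $n[\Phi(\hat X^n)-\Phi(X^*)]$. Lemma A.1 gives $K_0\le\Psi(X^0)$. Since $\zeta_t$ does not depend on $\eta$, taking expectations proves the bound. $\square$

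**Proof of Theorem 5.** Let $(X^*,\mu^*)$ be strictly complementary, let $J$ be the support of $X^*$, and put $a_t=\sum_{j\notin J}X_j^t$.

By (A.2), the iterates are bounded, $X_J^t$ stays away from zero, $\Theta(X^t)+r_t\to0$, and

$$\sum_ta_t<\infty.\tag{A.6}$$

Lemma A.1 and (A.1) give $w(X^t)\to w^*$. Write $\nu(\mu)=s-w^*+\rho R^T\mu$. Since $e=X^tw(X^t)$, (A.3) yields

$$X^t/X^{t+1}=1+\nu(\mu^{t+1})/w^*+o(1).\tag{A.7}$$

Let $(\bar X,\bar\mu)$ be an accumulation point, and put $\bar\nu=\nu(\bar\mu)$. Then $\bar X$ has support $J$ and $w(\bar X)=w^*$. From $r_t\to0$ and (A.3), we also get $\mathcal D(R\bar X+\bar\mu)=R\bar X$ and $\bar\nu_J=0$.

With this point as reference, (A.2) gives $\mathcal E_{t+1}\le\mathcal E_t+\|\bar\nu\|_\infty a_{t+1}$. By (A.6), this energy converges. It tends to zero along a subsequence, so the whole sequence converges to $(\bar X,\bar\mu)$.

If $\bar\nu_j<0$ for some $j\notin J$, then (A.7) makes the positive sequence $X_j^t$ eventually increasing. This contradicts $X_j^t\to0$. Thus the limit satisfies (4). $\square$

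**Proof of Theorem 6.** *Necessity.* Suppose $\|X^t-\bar X\|\le C\theta^t$ with $0<\theta<1$, and let $J$ be the support of $\bar X$. Relation (A.7) holds here too, because its derivation did not use strict complementarity.

For $j\in J$, it gives $\nu_j(\mu^t)\to0$. For $j\notin J$, together with $\log x\le x-1$, it gives

$$n\log(1/\theta)-O(1)\le\log\frac{X_j^0}{X_j^n}\le\sum_{t=1}^n\frac{\nu_j(\mu^t)}{w_j^*}+o(n).$$

The bounded sequence $\rho\mu^t$ has all its accumulation points in the closed convex set $\partial g(R\bar X)$. The same is then true of its running means. Any accumulation point of the running means of $\mu^t$ therefore forms a strictly complementary equilibrium with $\bar X$.

*Sufficiency.* We keep the notation of the proof of Theorem 5, so $Z^t=(X^t,\mu^t)\to\bar Z=(\bar X,\bar\mu)$. The main difficulty is that this limit is not yet known to be strictly complementary. Below, $t$ is large, and $C$ and $\gamma$ denote positive constants that may change from line to line.

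*Step 1: an error bound.* Let $P_+$ consist of the rows of $P$ with $\lambda_i\not\equiv0$. Define

$$\Gamma(X,\mu)=\big(X_{J^c},\ P_+(X-\bar X),\ \nu(\mu)_J,\ RX-\mathcal D(RX+\mu)\big).$$

This map is piecewise affine, and $\bar Z$ lies in its zero set $\mathcal Z$. By Robinson's theorem [22], a piecewise affine map satisfies $\operatorname{dist}(Z,\mathcal Z)\le C\|\Gamma(Z)\|$ whenever $\|\Gamma(Z)\|$ is sufficiently small. Put

$$\tau_t^2=\|P_+(X^t-\bar X)\|^2+\|(e(X^t)/X^{t+1}-w^*)_J\|^2+\|X^{t+1}-X^t\|_G^2+\|RX^t-V^{t+1}\|^2.$$

We have $w(X^t)-w^*=O(\tau_t)$, and hence $X_j^t/X_j^{t+1}=1+O(\tau_t)$ for $j\in J$. From (A.7) and $\bar\nu\ge0$, we have $a_{t+1}\le2a_t$. The multiplier update, (A.3), and the error bound now give

$$\|Z^{t+1}-Z^t\|+\operatorname{dist}(Z^t,\mathcal Z)\le C(\tau_t+a_t).\tag{A.8}$$

*Step 2: contraction up to the zero pixels.* Let $\mathcal Z_0$ be the intersection of $\mathcal Z$ with a small closed ball about $\bar Z$. Every $(U,\eta)\in\mathcal Z_0$ has $U_J>0$ and $w(U)=w^*$. By Lemma A.1 and the hypothesis on $\lambda_i'$, uniformly over these references,

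$$\gamma\tau_t^2\le\Theta(X^t)+r_t\le C\tau_t^2.\tag{A.9}$$

The reduced energy $\widetilde{\mathcal E}_t=\mathcal E_t-\sum_{j\notin J}w_j^*X_j^t$ lies between two constant multiples of $\|Z^t-(U,\eta)\|^2$. Let $d_t^2$ be its minimum over $\mathcal Z_0$. Then (A.8) gives $d_t\le C(\tau_t+a_t)$.

For a minimizing reference, (A.2) gives

$$\widetilde{\mathcal E}_t-\widetilde{\mathcal E}_{t+1}\ge\gamma\tau_t^2+\sum_{j\notin J}\big[(w_j^*+\nu_j(\eta))X_j^{t+1}-w_j^*X_j^t\big].$$

By (A.3), the bracket equals

$$(w_j(X^t)-w_j^*)X_j^t-\rho\big[R^T(\mu^{t+1}-\eta)+G(X^{t+1}-X^t)\big]_jX_j^{t+1},$$

which is $O(a_t(\tau_t+a_t))$. Young's inequality then yields $d_{t+1}^2\le d_t^2-\gamma\tau_t^2+Ca_t^2$. Therefore

$$d_{t+1}^2\le(1-\gamma)d_t^2+Ca_t^2,\qquad\tau_t\le C(d_t+a_t).\tag{A.10}$$

*Step 3: the limit is strictly complementary.* Suppose $\bar\nu_j=0$ for some $j\notin J$. By (A.7), successive values of each such pixel have ratio tending to one, while pixels with $\bar\nu_j>0$ decay geometrically. Hence

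$$a_{t+1}/a_t\to1,\qquad\langle\bar\nu,X^{t+1}\rangle=o(a_t^2).$$

By (A.10), $d_t/a_t$ and $\tau_t/a_t$ are bounded.

Now use $\bar Z$ as the reference in (A.2). Both $g$ and its conjugate are polyhedral, so their subdifferentials near a point are contained in the subdifferential at that point. For large $t$, the vectors $\rho\xi^{t+1}$ and $\rho\bar\mu$ are thus both subgradients of $g$ at both $V^{t+1}$ and $R\bar X$. The last term of (A.2) therefore vanishes.

Using (A.9) and $\mathcal E_t\ge\gamma a_t>0$, we obtain

$$\mathcal E_t-\mathcal E_{t+1}\le Ca_t^2\le Ca_t\mathcal E_t.$$

By (A.6), $\mathcal E_t$ stays away from zero. This contradicts $Z^t\to\bar Z$.

Hence $\bar\nu_j>0$ for all $j\notin J$, and $a_t$ decays geometrically by (A.7). By (A.10) and (A.8), so do $d_t$, $\tau_t$, and $\|Z^{t+1}-Z^t\|$. Thus $Z^t$ converges R-linearly. $\square$
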